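# A short proof of the link between PCA, STRUCTURE and fineSTRUCTURE for unlinked markers and weak drift

Claude

*Autonomous unpublished manuscript*

## Introduction

Lawson, Hellenthal, Myers and Falush (2012, Text S4; below, LHMF) compare two likelihoods for population structure. One is the normal approximation to the likelihood of STRUCTURE (Pritchard et al. 2000). The other is the multinomial likelihood that fineSTRUCTURE assigns to the coancestry matrix. Their main result, Proposition 4, is that for weak drift and large samples the two have the same asymptotic form once the coancestry counts are divided by $c=2/(N-1)$, where $N$ is the sample size.

This note gives a short proof with an error bound. As in LHMF, the data are haploid, the markers are unlinked and rare SNPs are excluded. The results are numbered to match theirs.

**Proposition 1.** Off the diagonal, the rescaled coancestry matrix and the PCA matrix differ by $O(1/N)$ per locus.

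**Proposition 2.** The normal approximation to the STRUCTURE likelihood is an explicit function of the PCA matrix and the relative drift.

**Proposition 3.** Under weak drift, its logarithm is asymptotically a quadratic $Q$ in the relative drift.

**Proposition 4.** Under weak drift and for large samples, the logarithm of the fineSTRUCTURE likelihood with $c=2/(N-1)$ is asymptotically the same quadratic $Q$.

The only earlier proof I know is that of LHMF, which Lawson (2013) attributes to Myers. It completes a square around a weighted mean and expands the resulting matrix expressions. It then replaces each multinomial row by a multivariate normal and argues away the normalising factor.

None of these steps is needed here. Each log-likelihood is *exactly* a term linear in the data, minus a sum of values of one scalar function. The two functions are

$$\log(1+x)-\frac{x}{1+x}\qquad\text{and}\qquad x-\log(1+x),$$

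and both equal $x^2/2+O(|x|^3)$. A single moment estimate controls the random remainders, which the original derivation drops formally.

## Notes on notation

We write $\mathbf 1$ for the vector of ones and $H=I-\mathbf 1\mathbf 1^T/N$ for the centring matrix. For matrices, $\langle C,T\rangle=\sum_{i,j}C_{ij}T_{ij}$ and $\|C\|^2=\langle C,C\rangle$. Constants in $O(\cdot)$ depend only on the frequency threshold $\alpha$ in assumption B2.

## Definitions and Initial Assumptions

Suppose $L_0$ loci are typed and $L$ remain after filtering. Sums and products over $l$ run over these $L$ loci. The data at a locus form a vector $d\in\{0,1\}^N$ with mean $\hat f$. Its sample variance and standardised version are

$$s^2=\frac{N}{N-1}\hat f(1-\hat f),\qquad z=\frac{d-\hat f\mathbf 1}{s}.$$

The **PCA matrix** (Price et al. 2006) is $M=\sum_l z_lz_l^T$. The choice of divisor $N-1$ is discussed at the end.

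Let $n_i$ be the number of individuals, including $i$, who carry the allele $d_i$. At an unlinked locus, $i$ copies uniformly from the other carriers:

$$x_{ij}(d)=\frac{1\{d_i=d_j\}}{n_i-1}\quad(i\ne j),\qquad x_{ii}(d)=0.$$

The **coancestry matrix** is $X=\sum_l x(d_l)$.

A candidate population structure is a positive semidefinite $N\times N$ **drift matrix** $\Delta$. Its **relative drift** is $A=H\Delta H$.

The **STRUCTURE likelihood** always means the approximation adopted by LHMF (their A3, A6 and A8). Each $d_l$ is treated as normal, its sample variance is plugged in, and its ancestral frequency has a flat prior. With $\phi$ the multivariate normal density,

$$\mathcal L_S(\Delta)=\prod_l\int_{\mathbb R}\phi\big(d_l;\ \theta\mathbf 1,\ s_l^2(I+\Delta)\big)\,d\theta .$$

The **fineSTRUCTURE likelihood** uses LHMF's parametrisation, in which $i$ copies from $j\neq i$ with probability proportional to $1+A_{ij}$. Since $A\mathbf 1=0$, this gives

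$$\mathcal L_F(\Delta)=\prod_{i\ne j}P_{ij}^{X_{ij}/c},\qquad P_{ij}=\frac{1+A_{ij}}{N-1-A_{ii}}.$$

Factors free of $\Delta$ play no part in inference, so we work with

$$\Lambda_S=\log\frac{\mathcal L_S(\Delta)}{\mathcal L_S(0)},\qquad \Lambda_F=\log\frac{\mathcal L_F(\Delta)}{\mathcal L_F(0)}.$$

Errors are measured under the law of the binary data. The true drift matrix $\Delta_*$ need not equal the candidate $\Delta$, which is non-random. We assume the following.

**B1. Unlinked loci and normal drift.** The typed loci are independent, with arbitrary fixed ancestral frequencies. At a locus with ancestral frequency $f\in(0,1)$, the individuals have random allele frequencies

$$p=f\mathbf 1+\sqrt{f(1-f)}\,u\in[0,1]^N.$$

Given $p$, the $d_i$ are independent Bernoulli$(p_i)$. The only property of the drift that we require is

$$\mathbb E\,e^{v\cdot u}\le \mathbb E\,e^{v\cdot g}\quad\text{for all }v\in\mathbb R^N,\qquad\text{where } g\sim\mathcal N(0,\Delta_*).\tag{1}$$

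**B2. No rare SNPs.** A locus is retained exactly when $\alpha\le\hat f\le1-\alpha$. Here $\alpha\in(0,1/2)$ is fixed and $\alpha N\ge2$.

**B3. Weak drift.** $\|\Delta\|,\|\Delta_*\|\le\delta\le1/4$. In particular $\|A\|\le\delta$.

**B4. Large samples.** $\sum_iA_{ii}^2\le\delta^2/m$, where $1\le m\le N$.

The limit of interest is $\delta\to0$ and $m\to\infty$. It contains the setting of LHMF, where $N$ is large and drift is small compared with $1/N$. Indeed, if all entries of $\Delta$ and $\Delta_*$ are at most $\eta$ in absolute value, we can take $\delta=4N\eta$ and $m=N$. This covers correlated drift and admixture. For discrete populations we can also take any $\delta$ allowed by B3 and let $m$ be the smallest population size, since $A_{ii}$ then occurs at least $m$ times in row $i$.

Normal drift (Nicholson et al. 2002) must be truncated to give frequencies in $[0,1]$. Condition (1) holds when $u$ is $g$ conditioned on any symmetric box $K$ that achieves this. Anderson's (1955) inequality states that $\Pr(g+w\in K)\le\Pr(g\in K)$ for centred normal $g$, symmetric convex $K$ and any $w$. Hence

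$$\mathbb E[e^{v\cdot g};\,g\in K]=\mathbb E[e^{v\cdot g}]\Pr(g+\Delta_*v\in K)\le\mathbb E[e^{v\cdot g}]\Pr(g\in K).$$

Finally, put

$$\rho=\sqrt{L_0}+L_0\delta,\qquad \tau=\delta\rho=\sqrt{L_0}\,\delta+L_0\delta^2 .$$

The quantity $\tau$ is the scale of the log-likelihoods, as explained after Proposition 3.

## 1. The coancestry matrix and the PCA matrix

For a retained locus define

$$r(d)=zz^T-H,\qquad y_{ij}(d)=(N-1)x_{ij}(d)-1\quad(i\ne j),\qquad y_{ii}(d)=0.$$

For a discarded locus put $r=y=0$. Their sums over loci, $R$ and $Y$, satisfy

$$M=LH+R,\qquad (N-1)X_{ij}=L+Y_{ij}\quad(i\ne j).\tag{2}$$

### Proposition 1: the two matrices agree off the diagonal

*Under B2, the matrices $r(d)$ and $y(d)$ are symmetric, with zero row sums, zero trace and entries $O(1)$. For $i\ne j$, we have $y_{ij}-r_{ij}=O(1/N)$.*

**Proof:** Consider a retained locus. The claims about $r$ follow from $z\cdot\mathbf 1=0$, $z\cdot z=N-1$ and $z_i^2\le1/\alpha$. Those about $y$ hold because $x$ is symmetric, its rows sum to one, and $n_i-1\ge\alpha N/2$. Next apply the identity

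$$\frac{pp'}{f}+\frac{(1-p)(1-p')}{1-f}=1+\frac{(p-f)(p'-f)}{f(1-f)}\tag{3}$$

with $(p,p',f)=(d_i,d_j,\hat f)$. It gives $N\,1\{d_i=d_j\}/n_i=1+Nz_iz_j/(N-1)$. So for $i\ne j$,

$$y_{ij}-r_{ij}=\frac{(N-1)\,1\{d_i=d_j\}}{n_i(n_i-1)}-\frac2N=O(1/N).\qquad\blacksquare$$

## 2. The STRUCTURE likelihood

Integrating out a normal mean under a flat prior leaves the likelihood of the contrasts. This observation is due to Harville (1974), and McCullagh (2009) uses the same likelihood for distance matrices. We prove the case we need.

### Proposition 2: an exact form of the likelihood

*Assume B2. Let $\lambda_1,\dots,\lambda_N\geq 0$ be the eigenvalues of $A$, and let $W=I-(I+A)^{-1}$. Then*

$$\Lambda_S=\frac12\langle W,R\rangle-\frac L2\sum_k\Big[\log(1+\lambda_k)-\frac{\lambda_k}{1+\lambda_k}\Big].\tag{4}$$

**Proof:** Use an orthonormal basis consisting of $\mathbf 1/\sqrt N$ and the columns of a matrix $U$. Varying $\theta$ translates only the first coordinate. The integral over $\theta$ is therefore $N^{-1/2}$ times the marginal density of the other coordinates, $U^Td=sU^Tz$. This is a centred normal density with covariance

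$$s^2U^T(I+\Delta)U=s^2U^T(I+A)U.$$

The symmetric matrix $I+A$ fixes $\mathbf 1$, and $z\perp\mathbf 1$. So the density is proportional to

$$\det(I+A)^{-1/2}\exp\big(-\tfrac12z^T(I+A)^{-1}z\big).$$

Multiplying over loci gives $\Lambda_S=\frac12\langle W,M\rangle-\frac L2\log\det(I+A)$. Now substitute $M=LH+R$. Since $W\mathbf 1=0$, we have $\langle W,H\rangle=\operatorname{tr}W=\sum_k\lambda_k/(1+\lambda_k)$, and (4) follows. $\blacksquare$

## 3. Asymptotic behaviour under weak drift

The next estimate controls every random remainder. Its proof uses three standard devices: grouping second moments by index pattern (as in Mantel 1967), computing a $\chi^2$ distance from two independent copies (see Ingster and Suslina 2003), and maximal coupling.

### Preliminary to Proposition 3: the size of a linear statistic

*Assume B1–3. Let $t$ be $r$, $y$ or $y-r$. Put $T=\sum_lt(d_l)$ and $b_{ij}=\max_d|t_{ij}(d)|$. For every non-random matrix $C$,*

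$$\mathbb E|\langle C,T\rangle|=O(\rho\sigma),\qquad\text{where }\ \sigma^2=\sum_{i,j}b_{ij}C_{ij}^2=O(\|C\|^2).\tag{5}$$

**Proof:** Fix a typed locus and put $h(d)=\langle C,t(d)\rangle$. Let $\mu$ be the law of $d$, and let $\nu$ be the law of $N$ independent Bernoulli$(f)$ alleles.

*Without drift.* Under $\nu$, relabelling the individuals preserves the law of $t$. So $\mathbb E_\nu t$ is constant on the diagonal and constant off it. Its trace and row sums vanish, and hence $\mathbb E_\nu t=0$.

Fix $i,j$, possibly equal, and let $G=\mathbb E_\nu[t_{ij}\,t]$. This matrix is symmetric, with zero row sums, zero trace and entries $O(b_{ij})$. At most four entries have both indices in $S=\{i,j\}$. By relabelling, the others fall into at most six groups of equal entries:

- The remaining entries of a row or column indexed by $S$. These sum to $O(b_{ij})$, because the whole row or column sums to zero.
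- The diagonal entries outside $S$. These sum to $O(b_{ij})$, because the trace is zero.
- All other entries. These sum to $O(b_{ij})$, because the whole matrix sums to zero.

There is no cancellation within a group, so $\sum_{k,k'}|G_{kk'}|=O(b_{ij})$. Using $2|C_{ij}C_{kk'}|\le C_{ij}^2+C_{kk'}^2$, we obtain

$$\mathbb E_\nu h=0,\qquad \mathbb E_\nu h^2\le\sum_{i,j}C_{ij}^2\sum_{k,k'}\big|\mathbb E_\nu [t_{ij}t_{kk'}]\big|=O(\sigma^2).$$

*With drift.* Let $u',g'$ be independent copies of $u,g$. Apply (3) in each coordinate, noting that its left side is non-negative, and then apply (1) twice:

$$\sum_d\frac{\mu(d)^2}{\nu(d)}=\mathbb E\prod_i(1+u_iu_i')\le\mathbb E e^{u\cdot u'}\le\mathbb Ee^{g\cdot g'}=\det(I-\Delta_*^2)^{-1/2}\le1+\delta^2 .$$

The last step uses $\det(I-\Delta_*^2)\ge1-\delta^2$. Thus $\sum_d(\mu-\nu)^2/\nu\le\delta^2$. Couple $d\sim\mu$ and $d'\sim\nu$ so that they coincide on the common mass $\min(\mu,\nu)$. By Cauchy–Schwarz,

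$$\mathbb E|h(d)-h(d')|\le\sum_d|h|\,|\mu-\nu|\le\delta\,(\mathbb E_\nu h^2)^{1/2}=O(\delta\sigma).$$

Make this replacement independently at all $L_0$ loci. It changes $\langle C,T\rangle$ by $O(L_0\delta\sigma)$ in mean absolute value. What remains is a sum of independent centred terms, with standard deviation $O(\sqrt{L_0}\,\sigma)$. $\blacksquare$

### Proposition 3: asymptotic form of the STRUCTURE likelihood

*Define*

$$Q=\frac12\langle A,R\rangle-\frac L4\|A\|^2 .$$

*Under B1–3, $\ \mathbb E|\Lambda_S-Q|=O(\delta\tau)$.*

**Proof:** The sum in (4) is $\frac12\|A\|^2+O(\delta^3)$, so

$$\Lambda_S-Q=\tfrac12\langle W-A,R\rangle+O(L\delta^3).$$

The eigenvalues of $W-A$ are $-\lambda_k^2/(1+\lambda_k)$, so $\|W-A\|\le\delta^2$. Now apply (5), and use $L\delta^2\le\tau$. $\blacksquare$

### Discussion of Proposition 3

For $L>0$, and up to a factor free of $\Delta$,

$$e^Q\ \propto\ \exp\Big(-\frac L4\sum_{i,j}\Big(\frac{M_{ij}}L-H_{ij}-A_{ij}\Big)^2\Big).$$

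This is the asymptotic form of LHMF. It treats the entries of $M/L-H$ as independent normal observations of the relative drift, each with variance $2/L$.

By (5), $\mathbb E|Q|=O(\tau)$. This order is attained. For example, $\Delta_*=0$ gives $\mathbb EQ=-\frac14\|A\|^2\,\mathbb EL$, which has order $\tau$ when $\|A\|\asymp\delta$, $\mathbb EL\asymp L_0$ and $L_0\delta^2\ge1$. Agreement to leading order therefore means an error of $o(\tau)$.

## 4. The fineSTRUCTURE model

### Proposition 4: asymptotic form of the multinomial likelihood

*Assume B1–4. Take $c=2/(N-1)$ and put $\varepsilon=\delta+m^{-1/2}$. Then*

$$\mathbb E|\Lambda_F-Q|=O(\varepsilon\tau)\qquad\text{and}\qquad\mathbb E|\Lambda_F-\Lambda_S|=O(\varepsilon\tau).$$

*In particular, as $\delta\to0$ and $m\to\infty$, both log-likelihoods equal $Q$ up to a mean absolute error of $o(\tau)$.*

**Proof:** Put $B_{ij}=(N-1)P_{ij}-1$ for $i\ne j$, and $B_{ii}=0$. Let $V_{ij}=\log(1+B_{ij})$. The rows of $P$ sum to one, so $\sum_{i,j}B_{ij}=0$. By (2) and the choice of $c$, we have the exact counterpart of (4):

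$$\Lambda_F=\frac12\sum_{i\ne j}(L+Y_{ij})V_{ij}=\frac12\langle V,Y\rangle-\frac L2\sum_{i,j}\big[B_{ij}-\log(1+B_{ij})\big].\tag{6}$$

The definition of $P$ gives $B_{ij}=A_{ij}+A_{ii}P_{ij}$ for $i\ne j$. Hence $|B_{ij}|\le2\delta\le1/2$, and by B4,

$$\|B-A\|^2=\sum_iA_{ii}^2\Big(1+\sum_{j\ne i}P_{ij}^2\Big)\le\frac{2\delta^2}m .$$

In particular $\|B\|=O(\delta)$. Expanding the logarithm gives $\|V-B\|=O(\delta^2)$, so $\|V-A\|=O(\varepsilon\delta)$. It also shows that the last sum in (6) is

$$\tfrac12\|B\|^2+O(\delta^3)=\tfrac12\|A\|^2+O(\varepsilon\delta^2).$$

Therefore

$$\Lambda_F-Q=\tfrac12\langle V-A,Y\rangle+\tfrac12\langle A,Y-R\rangle+O(\varepsilon L\delta^2).$$

The last term is $O(\varepsilon\tau)$. Apply (5) to the other two. For the first, $\sigma=O(\|V-A\|)=O(\varepsilon\delta)$. For the second, Proposition 1 and B4 give

$$\sigma^2=O\Big(\frac{\|A\|^2}N+\sum_iA_{ii}^2\Big)=O(\delta^2/m).$$

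Each thus has mean absolute value $O(\varepsilon\delta\rho)=O(\varepsilon\tau)$. This proves the first bound, and Proposition 3 then gives the second. $\blacksquare$

### Discussion of Proposition 4

**The number of loci.** LHMF assume many loci, and more loci than individuals (their A4 and A7), and apply a central limit theorem to the multinomial. The bounds above hold for every $L_0$. Near the detection threshold of Patterson et al. (2006), drift entries have order $(NL_0)^{-1/2}$. There $\varepsilon=O(\sqrt{N/L_0}+N^{-1/2})$, which vanishes when $1\ll N\ll L_0$. If $\delta=O(L_0^{-1/2})$ and $\varepsilon\to0$, then $\tau$ is bounded, and the ratio $e^{\Lambda_F-\Lambda_S}$ itself tends to one in probability.

**The value of $c$.** Any other choice multiplies $\Lambda_F$ by $2/(c(N-1))$. Since $Q$ can have order $\tau$, agreement to leading order holds in general exactly when $cN\to2$. For $n$ diploids, treating the $2n$ haplotypes as the individuals gives $c=2/(2n-1)\sim1/n$.

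**The variance divisor.** Standardising by $s^2=\hat f(1-\hat f)$ instead multiplies $M$ by $N/(N-1)$. This increases $Q$ by

$$\frac{L\operatorname{tr}A+\langle A,R\rangle}{2(N-1)},$$

and increases $\Lambda_S$ by the same expression with $W$ in place of $A$. By (5), and since $0\le\operatorname{tr}(A-W)\le\delta^2$, both increments equal $L\operatorname{tr}A/(2(N-1))$ up to a mean absolute error of $O(\tau/N)$. With that convention, Proposition 4 holds with the additional error $O(L_0\operatorname{tr}A/N)$. LHMF keep only the leading order in $N$ (their A2), which does not distinguish the two divisors. Using $N-1$ removes the term.

## References

Anderson TW (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6: 170–176.

Harville DA (1974). Bayesian inference for variance components using only error contrasts. *Biometrika* 61: 383–385.

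Ingster YI, Suslina IA (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.

Lawson DJ (2013). Populations in statistical genetic modelling and inference. arXiv:1306.0701.

Lawson DJ, Hellenthal G, Myers S, Falush D (2012). Inference of population structure using dense haplotype data. *PLoS Genet.* 8: e1002453. Supporting Text S4.

Mantel N (1967). The detection of disease clustering and a generalized regression approach. *Cancer Res.* 27: 209–220.

McCullagh P (2009). Marginal likelihood for distance matrices. *Statistica Sinica* 19: 631–649.

Nicholson G, Smith AV, Jónsson F, Gústafsson Ó, Stefánsson K, Donnelly P (2002). Assessing population differentiation and isolation from single-nucleotide polymorphism data. *J. R. Stat. Soc. B* 64: 695–715.

Patterson N, Price AL, Reich D (2006). Population structure and eigenanalysis. *PLoS Genet.* 2: e190.

Price AL, Patterson NJ, Plenge RM, Weinblatt ME, Shadick NA, Reich D (2006). Principal components analysis corrects for stratification in genome-wide association studies. *Nat. Genet.* 38: 904–909.

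Pritchard JK, Stephens M, Donnelly P (2000). Inference of population structure using multilocus genotype data. *Genetics* 155: 945–959.
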